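# ON THE NONEXISTENCE OF PROPER BAYES MINIMAX ESTIMATORS OF A NORMAL MEAN IN AT MOST FOUR DIMENSIONS, WITH KNOWN COVARIANCE AND QUADRATIC LOSS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X$ be a $p$ dimensional normal vector with unknown mean $\theta$ and identity covariance matrix, and let an estimator $\delta$ be judged by its risk $R(\theta)=E_\theta\|\delta(X)-\theta\|^2$. Strawderman [10] proved that for $p\le 4$ a spherically symmetric minimax estimator cannot be Bayes with respect to a proper prior. He also reported that L. Brown had settled the nonspherical case.

This paper gives a short, self-contained proof of the theorem for every $p\le4$, with no assumption of symmetry. To a proper prior we attach the function
$$w(\theta)=\exp\{\tfrac12E_\theta\log m(X)\},$$
where $m$ is the marginal density of $X$. This function is square integrable, and minimaxity forces $\Delta w<0$. One integration by parts shows that these two properties are incompatible when $p\le4$.

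Section 2 recalls the contrasting results for $p\ge5$ and is not needed for the proof. The two properties of $w$ are obtained in Section 3, and the theorem in Section 4. Section 5 compares the argument with earlier work and gives the sources of its ingredients.

## 2. Five or more dimensions

Strawderman [9] constructed proper Bayes minimax estimators for every $p\ge5$, using scale mixtures of normal priors. The restriction $p\le4$ is therefore sharp.

Stein [8] later showed, under an integrability condition, that a Bayes estimator is minimax if $\Delta\sqrt m\le0$. Fourdrinier, Strawderman and Wells [3] used this to find further proper priors with minimax Bayes estimators. Stein's criterion is a sufficient condition, whereas a nonexistence proof requires a necessary one. We obtain such a condition by replacing $\sqrt m$ with its geometric mean $w$.

## 3. The bias and risk of a proper Bayes estimator

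In this section $p$ is arbitrary. Let $G$ be a probability measure on $R^p$, and write $X=\theta+Z$, where $Z$ has the standard normal density $\phi$. The marginal density $m(x)=\int\phi(x-\theta)\,dG(\theta)$ is positive and smooth. The Bayes estimator is, up to a Lebesgue null set, the posterior mean. Differentiating $m$ shows that this is
$$\delta(x)=x+g(x),\qquad g=\nabla\log m. \tag{1}$$

We first check that *$\log m$ grows at most quadratically and $g$ at most linearly*. Apply Jensen's inequality to $g(x)=E[\theta-x\mid X=x]$, and then use $\frac12\|x-\theta\|^2\le\|x\|^2+\|\theta\|^2$. This gives
$$1\le e^{\|g(x)\|^2/2}\le E\big[e^{\|\theta-x\|^2/2}\mid X=x\big]=\frac{\phi(0)}{m(x)}\le \frac{e^{\|x\|^2}}{\int e^{-\|\theta\|^2}dG(\theta)}, \tag{2}$$
and both growth bounds follow on taking logarithms. They justify the differentiations under the integral sign below, and show that
$$u(\theta)=E\log m(\theta+Z),\qquad w(\theta)=e^{u(\theta)/2} \tag{3}$$
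are finite and smooth.

LEMMA 1. *For every probability measure $G$, we have $\int w^2\,d\theta\le1$, and the risk of the estimator (1) satisfies $R>p+4\Delta w/w$ at every point.*

PROOF. By Jensen's inequality $w^2(\theta)\le E\,m(\theta+Z)$, and the right side is a probability density in $\theta$. This proves the first assertion.

Differentiating (3) shows that $\nabla u$ is the bias of $\delta$:
$$\nabla u(\theta)=E\,g(\theta+Z)=\int g(x)\phi(x-\theta)\,dx .$$
Taking the divergence of the last integral gives $\Delta u(\theta)=E\,[Z\cdot g(\theta+Z)]$. Hence
$$R(\theta)=E\|Z+g(\theta+Z)\|^2=p+2\Delta u+\|\nabla u\|^2+V=p+\frac{4\Delta w}{w}+V, \tag{4}$$
where $V(\theta)$ is the sum of the variances of the coordinates of $g(\theta+Z)$. If $V(\theta)$ were zero, the continuous function $g=\nabla\log m$ would be constant. Then $\log m$ would be affine, and $m$ would not be integrable. So $V>0$. ∎

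The estimator $X$ has constant risk $p$, so a minimax estimator has $R\le p$ everywhere. The lemma thus yields a necessary condition for minimaxity.

THEOREM 1. *If the Bayes estimator for a proper prior is minimax, then $w$ is square integrable and $\Delta w<0$ throughout $R^p$.*

## 4. The nonexistence of proper Bayes minimax estimators in at most four dimensions

Suppose that the Bayes estimator for a proper prior is minimax, so that Theorem 1 applies. Fix a smooth, compactly supported function $\chi\ge0$ which equals $1$ on the unit ball, and put $\chi_r(\theta)=\chi(\theta/r)$ for $r\ge1$. Then $\Delta\chi_r$ vanishes for $\|\theta\|<r$, and a change of scale gives $\int(\Delta\chi_r)^2=C r^{p-4}$, where $C=\int(\Delta\chi)^2$. Using in turn $\Delta w<0$, integration by parts and the Cauchy–Schwarz inequality, we obtain
$$0<-\int_{\|\theta\|\le1}\Delta w\;\le\;-\int\chi_r\,\Delta w\;=\;-\int w\,\Delta\chi_r\;\le\;\Big(C\,r^{p-4}\int_{\|\theta\|\ge r}w^2\Big)^{1/2}. \tag{5}$$
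If $p\le4$, the right side tends to zero as $r\to\infty$, because $w$ is square integrable. This is impossible, since the first integral does not depend on $r$. We have proved the main result.

THEOREM 2. *Let $X\sim N_p(\theta,I)$ with $p\le4$, and let the loss be squared error. If a minimax estimator of $\theta$, spherically symmetric or not, is generalized Bayes with respect to $G$, then $G$ is not proper.*

## 5. Remarks

**Comparison with earlier proofs.** The closest earlier work is [10], and two ideas are taken from it: the bias is the gradient of $u$, and Jensen's inequality bounds $e^u$ by a probability density. Between these two steps, [10] does the following.

1. It uses symmetry to reduce the information inequality to a nonlinear ordinary differential inequality.
2. It solves that inequality in two cases, to bound the bias pointwise.
3. It invokes the correspondence between symmetric estimators and invariant priors.
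4. It integrates the bias bound along a polygonal path, to bound a density from below.

Here the single line (5) replaces all four steps. Passing from $u$ to $w$ makes the differential inequality linear, so it can be integrated against a test function instead of being solved. No pointwise bound on the bias, symmetrization or maximum principle is required. The critical dimension appears as the exponent in $\int(\Delta\chi_r)^2=Cr^{p-4}$.

I have not seen the text of Brown's proof for the nonspherical case, so I cannot compare with it or exclude an overlap. I claim no novelty for the statement of Theorem 2.

**Sources of the other ingredients.** Formula (1) is classical and is basic to Brown [1]. Dropping $V$ from (4) gives a form of the information inequality used by Stein [7]. The square root substitution is that of Stein [8], who applies it to $m$ itself. The bound on $g$ in terms of $m$ in (2) appears, in one dimension, in Jiang and Zhang [5].

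It is known in potential theory that no positive superharmonic function on $R^p$ is square integrable when $p\le4$; see Faraji and Grigor'yan [2] and Grigor'yan, Pessoa and Setti [4] for the general theory. The related fact that a superharmonic marginal cannot come from a proper prior is in [3]. Rescaled test functions, as in (5), are a standard device in nonexistence proofs; see Mitidieri and Pohozaev [6]. None of these results is assumed above.

**Where the risk exceeds $p$.** Let $p\le4$ and let $G$ be any proper prior. Multiplying (4) by $\chi_rw$ and integrating gives
$$\int (R-p)\,\chi_r w\;\ge\;\int_{\|\theta\|\le1}Vw+4\int w\,\Delta\chi_r .$$
The first term on the right is a positive constant, and the second tends to zero as in (5). Thus for all large $r$ the Bayes estimator has average risk greater than $p$ under the explicit density proportional to $\chi_rw$.

**Other covariances and losses.** The proof also covers a known nonsingular covariance matrix and the loss $(\delta-\theta)'Q(\delta-\theta)$, with $Q$ positive definite. A linear change of variables reduces the covariance to $I$, and the Bayes estimator is still (1). Then (4) holds with $\operatorname{tr}Q$ in place of $p$, with $\sum_{i,j} Q_{ij}\partial_i\partial_j$ in place of $\Delta$, and with all inner products and variances weighted by $Q$. This operator is symmetric and scales as $\Delta$ does, so (5) applies to it as well. The case of unknown covariance is not treated here.
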